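\documentclass[aps,pre,onecolumn,amssymb]{revtex4-2}
\usepackage{amsmath,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dany}{\Delta_{\mathrm{any}}}
\newcommand{\argmin}{\mathop{\rm arg~min}\limits}

\begin{document}

\title{Limits of global shrinkage and damping for the horseshoe prior\\ in compressed sensing of nearly dense signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Approximate message passing (AMP) with the horseshoe prior has been observed to approach the Bayes-optimal reconstruction limit when the global shrinkage parameter $\tau$ is tuned and the variance parameter is damped. We determine how far these two devices can go, at the level of state evolution, for noiseless Gaussian measurements of Gauss--Bernoulli signals whose density $\rho$ tends to one. For every $\tau$ held fixed during the iteration and every such damping, recovery at measurement ratio $\alpha$ requires $1-\alpha\le(C_*+o(1))(1-\rho)^{3/2}$, with $C_*\simeq0.952$. The bound is attained without damping, from a suitable initial variance parameter, at $\tau\simeq0.372\sqrt{1-\rho}$. Bayes-optimal AMP has the exponent $4/3$, so it saves more measurements by a diverging factor. The exponent is governed by the tail of the penalty. With one tuned but fixed scale, it is $5/3$ for SCAD and MCP, and $4/3$, up to a logarithm, for a square-root tail. Adding a weak $\ell_1$ term to the horseshoe penalty attains the optimal order $(1-\rho)^{4/3}$, and so does a threshold schedule in which $\tau$ changes once.
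\end{abstract}
\maketitle

\section{Introduction}

Compressed sensing asks for a vector with $\rho N$ nonzero entries out of $N$, given $\alpha N$ linear measurements. For Gaussian measurements, the error of approximate message passing (AMP) follows a deterministic recursion called state evolution (SE)~\cite{dmm,bm}, and each threshold function yields a phase boundary in the $\rho$--$\alpha$ plane. Two boundaries serve as references. One is that of $\ell_1$ minimization~\cite{dmm,kwt}. The other is that of Bayes-optimal AMP~\cite{kmssz}, which uses the law of the signal and is optimal among first-order methods with a bounded number of steps~\cite{cmw}.

Nonconvex penalties aim at the region between the two. Nagano and Hukushima derived such a penalty from the horseshoe prior~\cite{cps,nh1}. In Ref.~\cite{nh2} they found numerically that the global shrinkage parameter $\tau$ has an optimal value depending on $\rho$, and that damping the variance parameter $\chi$ lowers the boundary a little further. The resulting curve is close to the Bayes-optimal one and to those of the SCAD and MCP penalties.

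Other work has improved the boundaries of nonconvex penalties by varying their shape during the iteration~\cite{so,mro}, or by message passing with replica symmetry breaking~\cite{gso}. These comparisons also rest on numerical solution of macroscopic equations. Rigorous limitations are known for convex penalties~\cite{cm}. Nonconvex threshold functions have been analyzed under the least favorable signal law~\cite{djm,zmwwl}, and Ref.~\cite{zmwwl} expresses the best performance of $\ell_p$-AMP through stepwise optimization of the threshold, a viewpoint that we borrow. As far as we know, these results do not determine how large the gap between the tuned horseshoe prior and Bayes-optimal AMP can be, how $\tau$ should scale with $\rho$, or whether the competing penalties are really equivalent.

The methods separate when the fraction of zeros $\eps=1-\rho$ is small. The natural figure of merit is then the fraction of measurements saved, $\delta=1-\alpha$. This regime is also a problem in robust statistics. If the columns of $\bm B$ span the kernel of the design matrix, recovering $\bm w_0$ is equivalent to finding the $d=\delta N$ coefficients $\bm\beta$ from the responses $\bm B\bm\beta+\bm w_0$, of which only $\eps N$ are uncorrupted~\cite{ct}. A boundary $\delta\asymp\eps^\gamma$ thus means a sample size $N\asymp d/\eps^\gamma$. Convex methods such as $\ell_1$ and Huber regression work with $\gamma=2$~\cite{dns}. For Gaussian corruptions, Compton and Schramm have proposed $\eps N\approx d^{3/4}N^{1/4}$, that is $\gamma=4/3$, as the computational threshold~\cite{cs}.

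Here we solve the model of Ref.~\cite{nh2}, SE for Gauss--Bernoulli signals, to leading order as $\eps\to0$. We prove that no fixed $\tau$ and no damping of $\chi$ can pass
\begin{equation}
1-\alpha=(C_*+o(1))(1-\rho)^{3/2},\qquad C_*\simeq0.952,
\end{equation}
and that the undamped iteration reaches this line from a suitable initial $\chi$. We then show how the exponent depends on the tail of the penalty, and give two modifications of the horseshoe method that reach the Bayes-optimal order. Table~\ref{tab} collects the results. Its first and last rows are benchmarks, and we claim no novelty for their exponents.

\begin{table}[h]
\caption{Largest $1-\alpha$ at which SE recovers a Gauss--Bernoulli signal, as $\eps=1-\rho\to0$. ``Fixed'' means tuned to $\rho$ but constant during the iteration.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{lll}
Method & $1-\alpha$ & \\ \hline
$\ell_1$ & $\sim(2/\pi)\,\eps^2$ & Refs.~\cite{dmm,kwt}\\
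SCAD or MCP, best fixed scale & $\asymp\eps^{5/3}$ & Theorem~\ref{thm:tail}\\
Horseshoe, best fixed $\tau$, with or without damping & $\sim C_*\,\eps^{3/2}$ & Theorem~\ref{thm:hs}\\
Square-root tail, best fixed scale & $\asymp\eps^{4/3}/\ln(1/\eps)$ & Theorem~\ref{thm:tail}\\
Horseshoe with a weak $\ell_1$ term, or one change of $\tau$ & $\asymp\eps^{4/3}$ & Theorem~\ref{thm:fix}\\
Bayes-optimal AMP & $\sim3\cdot2^{-5/3}\eps^{4/3}$ & Proposition~\ref{prop:bayes}
\end{tabular}
\end{ruledtabular}
\end{table}

Section~\ref{sec:2} defines the penalties, the dynamics and the reconstruction limits. Section~\ref{sec:3} derives the phase boundary of the horseshoe prior. Section~\ref{sec:4} treats other priors and the two modifications, and Sec.~\ref{sec:5} discusses the scope of the results. The supporting estimates are proved in Appendices~\ref{app:A}--\ref{app:D}.

\section{Problem settings and formulation}\label{sec:2}

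\subsection{Horseshoe penalty and related penalties}

We observe $\bm y=\bm X\bm w_0$, where $\bm X\in\mathbb R^{M\times N}$ has independent $\mathcal N(0,1/N)$ entries and $M/N\to\alpha\in(0,1)$. The entries of $\bm w_0$ are independent. Each is standard Gaussian with probability $\rho$ and zero otherwise. We assume $\rho\ge1/2$ and put $\eps=1-\rho$, $\delta=1-\alpha$.

Throughout, $\xi$ is a standard Gaussian variable independent of the signal, and $\varphi$ is its density. The symbols $o(1)$, $\sim$ and $\asymp$ (equality up to constant factors) refer to $\eps\to0$. Positive constants $c,C$ may change from line to line. They may depend on the shape of the penalty, but not on its scale, on the threshold, or on $\eps$ and $\delta$.

In Ref.~\cite{nh2} the local shrinkage parameter $\lambda$ is estimated jointly with the signal. The threshold function used there belongs to the penalty
\begin{equation}\label{eq:Jtau}
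J_\tau(w)=\inf_{\lambda>0}\left[\frac{w^2}{2\tau^2\lambda^2}+\ln(1+\lambda^2)\right].
\end{equation}
For $w>0$, the minimizer satisfies $w=\sqrt2\,\tau(1/q-q)$ with $q=(1+\lambda^2)^{-1/2}$, and $J_\tau'(w)=\sqrt2\,q/\tau$. Hence
\begin{equation}\label{eq:QHS}
J'_\tau(w)=\frac{\sqrt2}{\tau}\,Q_{\rm HS}\!\left(\frac w\ell\right),\qquad
Q_{\rm HS}(v)=\sqrt{1+v^2}-v=\exp(-\operatorname{arsinh}v),\qquad \ell=2\sqrt2\,\tau .
\end{equation}

More generally, a \emph{slope of scale $\ell$} is a nonincreasing function $q:[0,\infty)\to[0,1]$ with $q(0)=1$ and Lipschitz constant at most $1/\ell$. It defines a penalty and, for $\theta>0$, a threshold function:
\begin{equation}
J(w)=\int_0^{|w|}q(u)\,du,\qquad \eta(u;\theta)=\argmin_{w}\left[\tfrac12(u-w)^2+\theta J(w)\right].
\end{equation}
A \emph{shape} $Q$ is a slope of scale $1$, and it generates the family $q(w)=Q(w/\ell)$. We say that $Q$ has \emph{tail index} $a\in(0,\infty)$ if
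\[
c(1+v)^{-a}\le Q(v)\le C(1+v)^{-a}\qquad(v\ge0),
\]
and tail index $\infty$ if it has compact support. The horseshoe and log-sum penalties have $a=1$. A penalty with slope $(1+v)^{p-1}$, which grows like $|w|^p$, has $a=1-p$. MCP, with $Q(v)=(1-v)_+$, and SCAD, with $Q(v)=\min\{1,(v_0-v)_+\}$ for a fixed $v_0>1$, have $a=\infty$.

\subsection{State evolution with damping}

Let $\sigma_t^2$ be the mean squared error and let $s_t^2=\sigma_t^2/\alpha$. From the non-informative start, SE reads
\begin{equation}\label{eq:SE}
\sigma_0^2=\rho,\qquad \sigma_{t+1}^2=\E\big[(\eta(w_0+s_t\xi;\theta_t)-w_0)^2\big].
\end{equation}
For given $s$ and $\theta$, put $U=w_0+s\xi$, let $S(u)=u-\eta(u;\theta)$ be the shrinkage, and define
\begin{equation}\label{eq:G}
\mu=\frac{\E[\xi S(U)]}{s},\qquad G=2\mu-\frac{\E[S(U)^2]}{s^2}.
\end{equation}
Since $\eta(U)-w_0=s\xi-S(U)$, Eq.~\eqref{eq:SE} becomes
\begin{equation}\label{eq:s}
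s_{t+1}^2=s_t^2\,\frac{1-G_t}{1-\delta}.
\end{equation}
The error decreases exactly when the \emph{gain} $G_t$ exceeds $\delta$.

In the notation of Ref.~\cite{nh2}, $u=h/\alpha$ and $\theta=\sqrt2\,\chi/(\alpha\tau)$. The saddle-point iteration for $\chi$ with damping parameter $r_\chi\in[0,1)$ is therefore
\begin{equation}\label{eq:theta}
\theta_{t+1}=\theta_t\left[r_\chi+(1-r_\chi)\frac{1-\mu_t}{1-\delta}\right],
\end{equation}
and the continuity condition $\tau^2\alpha/\chi\ge1/2$ is $\theta\le\ell$.

All our statements concern these recursions. Their link to the algorithm is the theorem of Bayati and Montanari~\cite{bm}: in the present model, AMP started at zero with a deterministic sequence of Lipschitz threshold functions has, at each fixed step $t$, a mean squared error that converges almost surely to $\sigma_t^2$ as $N\to\infty$. Every successful trajectory that we construct for a penalty has $\theta_t<\ell$, so that $\eta$ is Lipschitz and this theorem applies. Our impossibility results also allow $\theta_t\ge\ell$.

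Two elementary formulas will be used repeatedly. With $\omega=\sqrt{1+s^2}$, separating the two components of the signal gives
\begin{equation}\label{eq:split}
s\mu=\rho\frac{s}{\omega}\E[\xi S(\omega\xi)]+\eps\,\E[\xi S(s\xi)],\qquad
\E[S(U)^2]=\rho\,\E[S(\omega\xi)^2]+\eps\,\E[S(s\xi)^2].
\end{equation}
Completing the square in Eq.~\eqref{eq:G} gives
\begin{equation}\label{eq:CS}
G\le\frac{(s\mu)^2}{\E[S(U)^2]}.
\end{equation}

\subsection{Reconstruction limits}

For a given $\rho$ and a given slope of scale $\ell$, we define two limits.
\begin{itemize}
\item $\Dany$ is the supremum of those $\delta$ for which \emph{some} sequence $\theta_t>0$ gives $\sigma_t\to0$. This covers every initial $\chi$ and every constant or time-dependent damping in Eq.~\eqref{eq:theta}.
\item $\Delta_0$ is the supremum of those $\Delta$ such that, for every $\delta\in(0,\Delta)$, the \emph{undamped} iteration with some $\theta_0$ has $\theta_t<\ell$ for all $t$ and $\sigma_t\to0$.
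\end{itemize}
The supremum of an empty set is taken to be zero. Clearly $\Delta_0\le\Dany$, so it suffices to bound $\Dany$ from above and $\Delta_0$ from below.

\section{Macroscopic dynamics for nearly dense signals}\label{sec:3}

\subsection{A barrier for arbitrary damping}

When $\eps$ and $s$ are small, one step can reduce $s$ only slightly. A narrow interval on which the gain is small therefore cannot be crossed.

\begin{lemma}\label{lem:barrier}
Let $0<\bar s^2<\rho$ and $I(\bar s)=\big[\bar s,\ \bar s/\sqrt{\rho-\bar s^2}\,\big]$. Consider SE with threshold functions taken from an arbitrary class. If $G\le\delta$ for all $s\in I(\bar s)$ and all functions in the class, then $s_t\ge\bar s$ for all $t$.
\end{lemma}

\begin{proof}
We have $s_0^2\ge\rho>\bar s^2$. If $s_t\in I(\bar s)$, then $s_{t+1}\ge s_t$ by Eq.~\eqref{eq:s}. On the Gaussian component of the signal, no estimator has squared error below $s_t^2/(1+s_t^2)$. Hence $s_{t+1}^2\ge\rho s_t^2/(1+s_t^2)$, which is at least $\bar s^2$ when $s_t$ lies above $I(\bar s)$.
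\end{proof}

For a shape of tail index $a$, put
\begin{equation}\label{eq:V}
\bar a=\min\{a,2\},\qquad \ell_*=\eps^{1/(1+\bar a)},\qquad
V(x)=\begin{cases}x^{\min\{2a,1\}},&a\ne1/2,\\ x\,(1-\ln x),&a=1/2,\end{cases}
\end{equation}
for $0<x\le1$, and $V(x)=1$ for $x>1$. Both $V(x)$ and $x^{2\bar a}/V(x)$ are nondecreasing on $(0,1]$.

\begin{proposition}\label{prop:upper}
Let $q(w)=Q(w/\ell)$, where $Q$ has tail index $a\in(0,\infty]$, $a\neq2$. There is $T_\eps=o(\ell_*)$, independent of $\ell$, such that for all small $\eps$
\begin{align}
\Dany&\le C\eps^2/V(\ell) &&\text{for every }\ell>0,\label{eq:large}\\
\Dany&\le C\ell_*^2\,L^{2\bar a}/V(L),\quad L=\max\{\ell,T_\eps\}, &&\text{for }\ell\le\ell_*.\label{eq:small}
\end{align}
\end{proposition}

The proof is in Appendix~\ref{app:B}. The first bound comes from a barrier at $s\simeq\eps$, close to the true signal, and it penalizes large $\ell$. The second comes from a barrier at the intermediate error $s\simeq\ell_*$, and it penalizes small $\ell$.

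\subsection{Convergence without damping}

For a slope $q$, define
\begin{equation}
m_q(s)=\E\big[|\xi|\,q(s|\xi|)\big],\qquad D=m_q(1),\qquad g=\E\big[q(|\xi|)^2\big],
\end{equation}
and
\begin{equation}\label{eq:A}
A(s)=\rho\frac{s}{\omega}\,m_q(\omega)+\eps\,m_q(s),\qquad \Gamma=\inf_{0<s\le2}\frac{A(s)^2}{g}.
\end{equation}
For small $\theta$ and $s$, the ratio $A(s)^2/g$ approximates the right side of Eq.~\eqref{eq:CS}. Apart from a factor $s^2$, it is the reciprocal of Huber's asymptotic variance of an M-estimator~\cite{huber}. The next result shows that the undamped iteration finds a good enough threshold by itself.

\begin{proposition}\label{prop:lower}
Let $q$ be a slope of scale $\ell$, both depending on $\eps$, with $\ell\to0$, $\eps/\ell\to0$ and $\liminf\ell D/\eps>0$. Then $\Gamma\asymp\eps^2/g$ and $\Delta_0\ge(1-o(1))\Gamma$.
\end{proposition}

\begin{proof}
Appendix~\ref{app:C} gives the following estimates, with absolute constants, for $0<\vartheta\le\theta<\ell\le1$ and $s\le2$:
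\begin{gather}
0\le\mu\le\theta+\eps,\qquad \E[S(U)^2]\le\theta^2(g+\eps),\qquad m_q(\omega)\ge D/\omega^2,\label{eq:C1}\\
\mu\ge\frac{\vartheta}{s}\left[\rho\frac s\omega m_q(\omega)\Big(1-\frac{C\vartheta^2}{\ell^2}\Big)_+
+\eps\,m_q(s)\Big(1-\frac{C\vartheta^2}{\min\{\ell,s\}^2}\Big)_+\right],\label{eq:C2}\\
\mu\ge c_0D\theta\qquad\text{if }\theta\le c_0\ell.\label{eq:C3}
\end{gather}

Since $q\ge1/2$ on $[0,\ell/2]$, we have $g\ge c\ell$, and so $\eps/g\to0$. For the same reason $A(s)\ge c\eps$ when $s\le\ell$. When $\ell\le s\le2$, Eq.~\eqref{eq:C1} gives $A(s)\ge c\ell D$. Together with $A(0+)\le\eps$, this proves $\Gamma\asymp\eps^2/g$ and $\Gamma\le\eps^2/g$.

Fix $\kappa\in(0,1)$, let $0<\delta\le(1-\kappa)\Gamma$, and take $\theta_0=2\delta/(c_0D)$. All error terms below are uniform in $\delta$ and $t$. We have $\delta\to0$ and $\theta_0/\ell=O(\eps/g)\to0$. Put $z_t=s_t^2/\theta_t^2$. As long as $\theta_t\le\theta_0$ and $s_t\le2$, Eqs.~\eqref{eq:s} and \eqref{eq:theta} with $r_\chi=0$ give
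\begin{equation}\label{eq:z}
z_{t+1}=(1-\delta)\,\frac{(1-2\mu_t)z_t+\E[S(U)^2]/\theta_t^2}{(1-\mu_t)^2}
\le(1-\delta)z_t+\delta\bar z,\qquad
\bar z=\frac{g+\eps}{\delta\,(1-\theta_0-\eps)^2}\sim\frac g\delta ,
\end{equation}
where we used $1-2\mu\le(1-\mu)^2$ and Eq.~\eqref{eq:C1}. Moreover, $z_0/\bar z\ge cD^2/(\delta g)\ge cD^2/\eps^2\to\infty$, so $z_0\ge\bar z$.

The region $\{\theta\le\theta_0,\ z\le z_0\}$ is invariant. Indeed, in this region $s_t=\theta_t\sqrt{z_t}\le s_0\le2$, and Eq.~\eqref{eq:z} gives $z_{t+1}\le z_0$. If $\theta_t\le\theta_0/2$, then $\theta_{t+1}\le\theta_t/(1-\delta)\le\theta_0$. Otherwise Eq.~\eqref{eq:C3} gives $\mu_t\ge\delta$, and $\theta_{t+1}\le\theta_t$.

Thus Eq.~\eqref{eq:z} holds for all $t$, and $\limsup_t z_t\le\bar z$. For all large $t$ we have $\theta_t\ge xs_t$, where
\[
x=(1-\eps)\,\bar z^{-1/2}\sim\sqrt{\delta/g}\le\eps/g\to0 .
\]
Equation~\eqref{eq:C2} with $\vartheta=xs_t$ then yields, for small $\eps$,
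\[
\mu_t\ge(1-o(1))\,xA(s_t)\ge(1-o(1))\sqrt{\delta\Gamma}\ge(1+\kappa/4)\,\delta .
\]
Hence $\theta_t\to0$ geometrically, and $s_t\le\theta_t/x\to0$.
\end{proof}

\subsection{Phase boundary and optimal global shrinkage}

For the horseshoe shape, define
\begin{equation}\label{eq:F}
m(v)=\E\big[|\xi|\,Q_{\rm HS}(v|\xi|)\big],\qquad
F(b)=\frac{3\sqrt\pi}{8b}\left[\min_{v\ge0}\big(m(v)+4b^2v\big)\right]^2 .
\end{equation}
Appendix~\ref{app:D} shows that $F$ is continuous, tends to zero as $b\to0$ and $b\to\infty$, and has a unique maximizer $b_*<1/2$. It also gives $m$ in closed form, from which one evaluates $b_*\simeq0.372$ and $C_*:=F(b_*)\simeq0.952$.

\begin{theorem}\label{thm:hs}
For the horseshoe penalty, and for both $\Delta=\Delta_0$ and $\Delta=\Dany$,
\begin{equation}
\lim_{\eps\to0}\ \sup_{\tau>0}\left|\frac{\Delta(\rho,\tau)}{\eps^{3/2}}-F\!\left(\frac{\tau}{\sqrt\eps}\right)\right|=0 .
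\end{equation}
In particular $\sup_\tau\Delta\sim C_*\eps^{3/2}$. A choice of $\tau$ attains this value up to a factor $1+o(1)$ if and only if $\tau\sim b_*\sqrt\eps$.
\end{theorem}

\begin{proof}
It suffices to treat sequences $\eps\to0$ along which $\tau/\sqrt\eps\to b\in[0,\infty]$. Here $a=1$, $\ell_*=\sqrt\eps$ and $V(x)=\min\{x,1\}$. If $b=\infty$, Eq.~\eqref{eq:large} gives $\Dany=o(\eps^{3/2})$. If $b=0$, Eq.~\eqref{eq:small} gives $\Dany\le C\eps L=o(\eps^{3/2})$.

Let $0<b<\infty$, so that $\ell^2\sim8b^2\eps$. The substitution $v=\sinh p$ gives $\int_0^\infty Q_{\rm HS}^2=2/3$, and hence
\begin{equation}\label{eq:gHS}
g\sim\frac43\varphi(0)\,\ell\sim\frac{8b}{3\sqrt\pi}\sqrt\eps .
\end{equation}
Since $vQ_{\rm HS}(v)$ increases to $1/2$, so does $vm(v)$. Also $m_q(s)=m(s/\ell)$. Thus $D\sim\ell/2$ and, uniformly in $0<s\le2$,
\begin{equation}\label{eq:AHS}
A(s)=\eps\left[m(v)+(1+o(1))\frac{4b^2v}{\omega^2}\right],\qquad v=s/\ell .
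\end{equation}
Because $\omega^2\le5$, the infimum over $s$ may be restricted to bounded $v$, where $\omega\to1$. It follows that $\Gamma\sim F(b)\eps^{3/2}$, and Proposition~\ref{prop:lower} gives $\Delta_0\ge(F(b)-o(1))\eps^{3/2}$.

For the converse, fix $v>0$, and let $s\in I(v\ell)$ and $\theta>0$ be such that $G>0$. Then $s\sim v\ell$. Let $(-T,T)$ be the interval on which $\eta$ vanishes. Equation~\eqref{eq:dead} of Appendix~\ref{app:B} gives $T=O(\eps^{2/3})=o(\ell)$, and so $\theta=T$ by Eq.~\eqref{eq:T}. Since $(\ln Q_{\rm HS})'\ge-1$, Eq.~\eqref{eq:S} gives
\[
S(u)\le\theta\exp(\theta/\ell)\,q(u)\quad(u>0),\qquad S(u)\ge\theta q(u)\quad(u>\theta).
\]
We insert these into Eq.~\eqref{eq:split}, using $\E[q(\omega|\xi|)^2]\ge g/\omega$ and $\Pr(\omega|\xi|\le\theta)\le\theta$. This gives
\[
0\le s\mu\le(1+o(1))\,\theta A(s),\qquad
\E[S(U)^2]\ge\rho\theta^2(g/\omega-\theta)=(1-o(1))\,\theta^2g .
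\]
By Eq.~\eqref{eq:CS}, $G\le(1+o(1))A(s)^2/g$, uniformly in $s\in I(v\ell)$ and $\theta$. Lemma~\ref{lem:barrier} with Eqs.~\eqref{eq:gHS} and \eqref{eq:AHS} now yields
\[
\limsup\frac{\Dany}{\eps^{3/2}}\le\frac{3\sqrt\pi}{8b}\big(m(v)+4b^2v\big)^2 .
\]
The infimum of the right side over $v>0$ is $F(b)$. The remaining assertions follow from the properties of $F$.
\end{proof}

The theorem also locates the Hard phase. The linear stability line of Ref.~\cite{nh2} can be written as
\[
\alpha_{ls}=\min_{x\ge0}\big\{\rho(1+gx^2)+\eps\,\E[(|\xi|-x)_+^2]\big\}.
\]
The last expectation lies between $1-2m(0)x$ and $1-2m(0)x+x^2$, where $m(0)=\sqrt{2/\pi}$. For $\tau=b\sqrt\eps$ this gives
\begin{equation}
1-\alpha_{ls}\sim\frac{m(0)^2\eps^2}{g}\sim\frac{3}{4\sqrt\pi\,b}\,\eps^{3/2},
\end{equation}
which corresponds to $v=0$ in Eq.~\eqref{eq:F}. The function $m$ is convex with $m'(0)=-1$, so $v=0$ is the minimizer exactly when $b\ge1/2$. For $b<1/2$ there is therefore a Hard phase of width $\asymp\eps^{3/2}$ that no damping removes. The optimal value $b_*$ lies strictly inside this range.

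\section{Comparison with other priors}\label{sec:4}

\subsection{Role of the tail}

\begin{theorem}\label{thm:tail}
Let $Q$ have tail index $a\in(0,\infty]$, $a\ne2$, and let $q(w)=Q(w/\ell)$. If $a\ne1/2$, then
\begin{equation}
\sup_{\ell>0}\Delta_0\asymp\sup_{\ell>0}\Dany\asymp\eps^{\gamma(a)},\qquad
\gamma(a)=2-\frac{\min\{2a,1\}}{1+\min\{a,2\}} .
\end{equation}
If $a=1/2$, both suprema are of order $\eps^{4/3}/\ln(1/\eps)$. In all cases the order is attained at $\ell=\ell_*$.
\end{theorem}

\begin{proof}
The stated order is $\eps^2/V(\ell_*)$. For the upper bound, use Eq.~\eqref{eq:large} when $\ell\ge\ell_*$. When $\ell\le\ell_*$, use Eq.~\eqref{eq:small} together with $L\le\ell_*$ and $\ell_*^{2+2\bar a}=\eps^2$.

For the lower bound take $\ell=\ell_*$, so that $\ell\to0$ and $\eps/\ell\to0$. The range $|\xi|\le\ell/2$ gives $D\ge c\ell^2$, and for finite $a$ the range $1\le|\xi|\le2$ gives $D\ge c\ell^a$. Thus $\ell D\ge c\eps$. Integrating the upper bound on $Q^2$ gives $g\le CV(\ell)$. Proposition~\ref{prop:lower} completes the proof.
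\end{proof}

The exponent is $3/2$ for the horseshoe and log-sum penalties and $5/3$ for SCAD and MCP. At a fixed scale, the heavy tail of the horseshoe prior thus wins over these two penalties by a diverging factor. The unique best tail index is $a=1/2$, for which the penalty grows like $|w|^{1/2}$.

This tail is produced by a global-local prior. Replace the half-Cauchy law of $\lambda$ by
\begin{equation}
\pi_\nu(\lambda)\propto\exp\left[-\frac{(1+\lambda^2)^\nu-1}{\nu}\right],\qquad 0<\nu<1,
\end{equation}
which gives the horseshoe penalty as $\nu\to0$ and the $\ell_1$ penalty at $\nu=1$. The minimization in Eq.~\eqref{eq:Jtau} now yields $q=(1+\lambda^2)^{(\nu-1)/2}$ and $w=\sqrt2\,\tau\lambda^2q$. This is a slope of scale $2\sqrt2\,\tau$ with $a=(1-\nu)/(1+\nu)$. Hence $\gamma=\max\{(3-\nu)/2,\ 1+\nu\}$, and the best member of the family is $\nu=1/3$.

\subsection{Bayes-optimal limit}

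Let $\Delta_{\rm B}$ be the supremum of those $\delta$ for which SE converges to zero when $\eta$ is the posterior mean.

\begin{proposition}\label{prop:bayes}
$\Delta_{\rm B}\sim3\cdot2^{-5/3}\eps^{4/3}$. The same asymptotic upper bound on $\delta$ holds for SE with any sequence of scalar threshold functions.
\end{proposition}

\begin{proof}
Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density, so that $U$ has density $p=\rho\varphi_\omega+\eps\varphi_s$. The posterior mean maximizes the gain. It has $S=-s^2p'/p$, and its gain is $G_{\rm B}=s^2\int p'^2/p$, which is Brown's identity~\cite{brown}. Note that $\int\varphi_s'^2/\varphi(0)=2^{-3/2}s^{-3}$.

From $p\ge\rho\varphi_\omega$ we get, as $s,\eps\to0$,
\[
G_{\rm B}\le s^2\left[\frac{\rho+2\eps}{\omega^2}+\frac{\eps^2}{\rho}\int\frac{\varphi_s'^2}{\varphi_\omega}\right]
=(1+o(1))\left(s^2+\frac{\eps^2}{2^{3/2}s}\right).
\]
The last bracket has minimum $3\cdot2^{-5/3}\eps^{4/3}$, at $s^3=2^{-5/2}\eps^2$. Lemma~\ref{lem:barrier} at this point gives the upper bound.

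For the lower bound, $\varphi_\omega'$ and $\varphi_s'$ have the same sign, so $p'^2\ge\rho^2\varphi_\omega'^2+\eps^2\varphi_s'^2$. The Cauchy--Schwarz inequality gives $1=(\int u\varphi_\omega')^2\le\omega^2\int\varphi_\omega'^2/p$. Also $p\le\varphi(0)(1+\eps/s)$. Thus for all $s>0$,
\[
G_{\rm B}\ge\frac{\rho^2s^2}{1+s^2}+\frac{\eps^2}{2^{3/2}(s+\eps)} .
\]
The right side is $O(\eps^{4/3})$ only when $s\asymp\eps^{2/3}$, so its infimum is $(1+o(1))\,3\cdot2^{-5/3}\eps^{4/3}$. For $\delta$ below this infimum, Eq.~\eqref{eq:s} gives geometric convergence.
\end{proof}

\subsection{Two modifications that reach the optimal order}

In Eq.~\eqref{eq:A}, the zero entries of the signal drive the dynamics when $s$ is small, and they are best exploited by a narrow slope. The Gaussian entries drive it when $s$ is larger, and they call for a wide slope. A single $\tau$ must compromise between the two. It is enough to supply both scales, either together or one after the other.

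\begin{theorem}\label{thm:fix}
Let $\eps$ be sufficiently small.
\begin{enumerate}
\item[(a)] For the penalty $J_\tau(w)+4\eps^{-1/3}|w|$ with $\tau=\eps^{2/3}/(2\sqrt2)$, we have $\Delta_0\ge c\,\eps^{4/3}$.
\item[(b)] Let $Q$ have tail index $a>1/2$, as for the horseshoe, log-sum, SCAD and MCP penalties. If $\delta\le c\,\eps^{4/3}$, there is a sequence of thresholds $\theta_t<\ell$ for which $\sigma_t\to0$, where $\ell=1$ up to some step and $\ell=\eps^{2/3}$ afterwards.
\end{enumerate}
In both cases the order $\eps^{4/3}$ is the best possible for scalar threshold functions.
\end{theorem}

\begin{proof}
(a) With $\ell=\eps^{2/3}$, the penalty is a multiple of the one with slope
\[
q(w)=\frac{Q_{\rm HS}(w/\ell)+\sqrt\ell}{1+\sqrt\ell}.
\]
The added term is weak in the sense that it supplies only a fraction $O(\eps^{1/3})$ of the slope at the origin. This slope has scale $\ell$, and it satisfies $g\le C\ell$ and $\ell D\ge c\ell^{3/2}=c\eps$. Proposition~\ref{prop:lower} gives $\Delta_0\ge c\eps^2/\ell$.

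(b) For $\eps^{2/3}<s\le2$, take $\ell=1$ and $\theta=c_1s^2$ with a small constant $c_1$. By Eq.~\eqref{eq:C3} and $|S|\le\theta$,
\[
G\ge(2c_0c_1D-c_1^2)s^2\ge c\,\eps^{4/3}.
\]
For $s\le\eps^{2/3}$, take $\ell=\eps^{2/3}$ and $\theta=c_2\eps^{1/3}s$. Now $m_q(s)\ge c$ and $g+\eps\le C\ell$. Equations~\eqref{eq:C1} and \eqref{eq:C2} with $\vartheta=\theta$ give $G\ge(c\,c_2-Cc_2^2)\eps^{4/3}$, and we choose $c_2$ so that the coefficient is positive. If $\delta$ is at most half of both lower bounds, $s_t$ decreases geometrically from $s_0\le2$, and $\ell$ changes only once.

Optimality of the order follows from Proposition~\ref{prop:bayes}.
\end{proof}

\section{Summary and discussion}\label{sec:5}

We have obtained the phase boundary of AMP with the horseshoe prior to leading order in $1-\rho$, uniformly in the global shrinkage parameter. Tuning $\tau$ improves the exponent from the $\ell_1$ value $2$ to $3/2$. Damping of $\chi$ improves neither this exponent nor its coefficient, so the gain from damping found numerically in Ref.~\cite{nh2} is of lower order in this limit, provided that the undamped iteration is suitably initialized.

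The tuned horseshoe method does not stay within a constant factor of the Bayes-optimal saving. By Theorem~\ref{thm:hs} and Proposition~\ref{prop:bayes},
\begin{equation}
\frac{\Delta_{\rm B}}{\sup_\tau\Dany}\sim\frac{3\cdot2^{-5/3}}{C_*}\,(1-\rho)^{-1/6},\qquad \frac{3\cdot2^{-5/3}}{C_*}\simeq0.99 .
\end{equation}
The prefactor near one and the small exponent suggest why the curves look so similar at moderate densities. The loss comes from the combination of a logarithmic tail with a single fixed scale. Theorem~\ref{thm:fix}(b) also gives a rigorous counterpart of the benefit of nonconvexity control~\cite{so} and adaptive smoothing~\cite{mro}, from which the idea of changing the scale is taken: one change of scale already improves the exponent.

Several restrictions should be kept in mind. The results are asymptotic in $1-\rho$ and assume Gaussian nonzero entries. The impossibility statements apply to the recursion \eqref{eq:SE}. They do not cover damping of the estimate vector, other solvers, or the global minimizer of the penalty. The constructions use $\rho$ and the variance of the signal to choose their parameters, including the initial $\chi$. We have not determined the best constants in Theorem~\ref{thm:fix}.

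\begin{thebibliography}{99}
\bibitem{dmm} D.~L. Donoho, A. Maleki, and A. Montanari, Proc. Natl. Acad. Sci. USA \textbf{106}, 18914 (2009); see also arXiv:0911.4219.
\bibitem{bm} M. Bayati and A. Montanari, IEEE Trans. Inf. Theory \textbf{57}, 764 (2011), Theorem 1.
\bibitem{kwt} Y. Kabashima, T. Wadayama, and T. Tanaka, J. Stat. Mech. (2009) L09003.
\bibitem{kmssz} F. Krzakala, M. M\'ezard, F. Sausset, Y. Sun, and L. Zdeborov\'a, J. Stat. Mech. (2012) P08009.
\bibitem{cmw} M. Celentano, A. Montanari, and Y. Wu, The estimation error of general first order methods, arXiv:2002.12903.
\bibitem{cps} C.~M. Carvalho, N.~G. Polson, and J.~G. Scott, Biometrika \textbf{97}, 465 (2010).
\bibitem{nh1} Y. Nagano and K. Hukushima, Phys. Rev. E \textbf{107}, 034126 (2023).
\bibitem{nh2} Y. Nagano and K. Hukushima, Effect of global shrinkage parameter of horseshoe prior in compressed sensing, arXiv:2306.02607.
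\bibitem{so} A. Sakata and T. Obuchi, Perfect reconstruction of sparse signals with piecewise continuous nonconvex penalties and nonconvexity control, arXiv:1902.07436.
\bibitem{mro} K. Morita, F. Ricci-Tersenghi, and M. Ohzeki, Phase transition in compressed sensing using log-sum penalty and adaptive smoothing, arXiv:2604.13511.
\bibitem{gso} X. Gu, A. Sakata, and T. Obuchi, Perfect reconstruction of sparse signals using nonconvexity control and one-step RSB message passing, arXiv:2512.17426.
\bibitem{cm} M. Celentano and A. Montanari, Ann. Statist. \textbf{50}, 170 (2022).
\bibitem{djm} D.~L. Donoho, I. Johnstone, and A. Montanari, Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising, arXiv:1111.1041.
\bibitem{zmwwl} L. Zheng, A. Maleki, H. Weng, X. Wang, and T. Long, IEEE Trans. Inf. Theory \textbf{63}, 6896 (2017).
\bibitem{ct} E.~J. Cand\`es and T. Tao, IEEE Trans. Inf. Theory \textbf{51}, 4203 (2005).
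\bibitem{dns} T. d'Orsi, G. Novikov, and D. Steurer, Consistent regression when oblivious outliers overwhelm, Proc. ICML (2021).
\bibitem{cs} S. Compton and T. Schramm, Algorithms for adaptive and heteroskedastic linear regression at the computational threshold, preprint (2026). This attribution is from memory, and no proof here depends on it.
\bibitem{huber} P.~J. Huber, Ann. Math. Statist. \textbf{35}, 73 (1964).
\bibitem{brown} L.~D. Brown, Ann. Math. Statist. \textbf{42}, 855 (1971).
\bibitem{prekopa} A. Pr\'ekopa, Acta Sci. Math. (Szeged) \textbf{34}, 335 (1973).
\end{thebibliography}

\appendix

\section{Properties of the threshold function}\label{app:A}

Let $q$ be a slope of scale $\ell$. For $u\ge0$, every minimizer defining $\eta(u;\theta)$ lies in $[0,u]$. Adding the optimality inequalities at two values of $u$ shows that every selection of minimizers is nondecreasing. The minimizer is therefore unique outside a countable set, and we may take $\eta$ and $S$ to be odd.

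Comparing the objective at $w$ and at $0$ shows that $\eta(u)=0$ for $0\le u<T$ and $\eta(u)>0$ for $u>T$, where
\begin{equation}
T=\inf_{w>0}\left[\frac w2+\frac{\theta J(w)}{w}\right].
\end{equation}
For $u>T$, stationarity gives $S(u)=\theta q(\eta(u))$. Thus $S$ is nonincreasing on $(T,\infty)$, and $S(u)\le S(u')\le u'$ for every $u'\in(T,u)$. It follows that $S\le T$ and $u-T\le\eta(u)\le u$. In summary,
\begin{equation}\label{eq:S}
\begin{gathered}
0\le S(u)\le\min\{u,T\}\quad(u\ge0),\qquad S(u)=u\quad(0\le u<T),\\
\theta q(u)\le S(u)\le\theta q(u-T)\quad(u>T).
\end{gathered}
\end{equation}

We have $J(w)\ge w-w^2/(2\ell)$, and $J(w)/w\to1$ as $w\to0$. Hence $T=\theta$ for $\theta\le\ell$. The value $T$ is nondecreasing in $\theta$, and we may take $w=T$ in its definition. These facts give
\begin{equation}\label{eq:T}
T=\theta\ \text{ if }\theta\le\ell,\qquad T\ge\ell\ \text{ if }\theta\ge\ell,\qquad T^2\le2\theta J(T).
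\end{equation}
For $\theta<\ell$, the map $w\mapsto w+\theta q(w)$ increases at rate at least $1-\theta/\ell$, so $\eta$ is Lipschitz.

\section{Upper bounds on the gain}\label{app:B}

Let $s\le1$. Equation~\eqref{eq:split} and the Cauchy--Schwarz inequality give $s\mu\le\sqrt{(s^2+\eps)\,\E[S(U)^2]}$. If $G>0$, it follows that $\E[S(U)^2]\le4s^2(s^2+\eps)$. On the other hand, $S(u)=u$ for $|u|<T$, and the density of $\omega\xi$ is bounded below on $[-2,2]$. Hence $\E[S(U)^2]\ge c\min\{T,1\}^3$, and
\begin{equation}\label{eq:dead}
G>0\quad\Longrightarrow\quad\min\{T,1\}^3\le Cs^2(s^2+\eps).
\end{equation}

Now let $Q$ be as in Proposition~\ref{prop:upper}, assume $T\le1$, and put $\Lambda=\max\{\ell,T\}$ and $\Lambda_1=\min\{\Lambda,1\}$. By Eq.~\eqref{eq:T}, either $\theta\le\ell$, in which case $T=\theta$ and $\Lambda=\ell$, or $\theta>\ell$, in which case $\Lambda=T$. We claim that
\begin{equation}\label{eq:two}
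0\le s\mu\le CT\left[s\Lambda_1^{\bar a}+\eps\min\{\Lambda/s,1\}^{\bar a}\right],\qquad
\E[S(U)^2]\ge cT^2V(\Lambda).
\end{equation}

\emph{First bound.} For finite $a$ we show that
\begin{equation}\label{eq:env}
S(u)\le CT(1+u/\Lambda)^{-a}\qquad(u\ge0).
\end{equation}
For $u\le2\Lambda$ this follows from $S\le T$. For $u>2\Lambda$, Eq.~\eqref{eq:S} gives $S(u)\le\theta q(u/2)\le C\theta\ell^au^{-a}$, which suffices if $\theta\le\ell$. If $\theta>\ell$, then $T\ge S(2T)\ge\theta q(2T)\ge c\theta\ell^aT^{-a}$. Thus $\theta\ell^a\le CT^{1+a}$, and Eq.~\eqref{eq:env} again follows. If $Q$ has compact support, then $S$ vanishes beyond $C\Lambda$, and Eq.~\eqref{eq:env} holds with exponent $3$.

For $k>0$, the expectation $\E[|\xi|(1+|\xi|/k)^{-a}]$ is at most $1$. It is at most $k^a\E|\xi|^{1-a}$ if $a<2$, and at most $k^2\int_0^\infty v(1+v)^{-a}dv$ if $a>2$. We apply this in Eq.~\eqref{eq:split} with $k=\Lambda/\omega$ and $k=\Lambda/s$ to obtain the first bound.

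\emph{Second bound, $a>1/2$.} Here $V(\Lambda)=\Lambda_1$. If $\theta>\ell$, the bound is $\E[S(U)^2]\ge cT^3$, shown above. If $\theta\le\ell$, then $S(u)\ge\min\{u,\theta q(u)\}\ge T/4$ on $[\Lambda_1/4,\Lambda_1/2]$, which suffices.

\emph{Second bound, $a\le1/2$.} For $u>\Lambda_1\ge T$ we have
\[
S(u)\ge\theta q(u)\ge cT(\Lambda_1/u)^a .
\]
This is immediate if $\theta\le\ell$. If $\theta>\ell$, it follows from $T^2\le2\theta J(T)\le C\theta\ell^aT^{1-a}$. Therefore
\[
\E[S(U)^2]\ge cT^2\Lambda_1^{2a}\int_{\Lambda_1}^2u^{-2a}\,du\ge cT^2V(\Lambda).
\]

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For small $s$ and $\eps$, Eq.~\eqref{eq:dead} shows that $G>0$ forces $T\le1$. Equations~\eqref{eq:CS} and \eqref{eq:two} then give
\[
G\le\frac{C\left[s\Lambda_1^{\bar a}+\eps\min\{\Lambda/s,1\}^{\bar a}\right]^2}{V(\Lambda)} .
\]
On $I(\eps)$ we have $s\le2\eps$, and so $G\le C\eps^2/V(\ell)$. Lemma~\ref{lem:barrier} gives Eq.~\eqref{eq:large}.

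On $I(\ell_*)$ we have $\ell_*\le s\le2\ell_*$. If $G>0$, Eq.~\eqref{eq:dead} gives
\[
T\le T_\eps:=C\ell_*(\ell_*+\eps/\ell_*)^{1/3}=o(\ell_*).
\]
For $\ell\le\ell_*$ it follows that $\Lambda\le L\le\ell_*$. Since $\eps(\Lambda/s)^{\bar a}\le\ell_*\Lambda^{\bar a}$, we obtain
\[
G\le C\ell_*^2\Lambda^{2\bar a}/V(\Lambda)\le C\ell_*^2L^{2\bar a}/V(L).
\]
Lemma~\ref{lem:barrier} gives Eq.~\eqref{eq:small}.
\end{proof}

\section{Estimates for continuous threshold functions}\label{app:C}

We prove Eqs.~\eqref{eq:C1}--\eqref{eq:C3}. Here $\theta<\ell\le1$ and $T=\theta$.

Both terms of $s\mu$ in Eq.~\eqref{eq:split} are nonnegative. Using $|S|\le\theta$ in the first and $|S(u)|\le|u|$ in the second gives $0\le\mu\le\theta+\eps$. Since $\omega\ge1$,
\[
m_q(\omega)=\frac{2}{\omega^2}\int_0^\infty u\,q(u)\varphi(u/\omega)\,du\ge\frac{D}{\omega^2}.
\]

To bound the second moment, fix $p\in(0,1)$ and let $w_p=\sup\{w:q(w)>p\}\in(0,\infty]$. Suppose that $u>0$ and $S(u)>\theta p$. Then $u>\theta p$ and $q(\eta(u))>p$, so $\eta(u)<w_p$. Since $w+\theta q(w)$ is strictly increasing,
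\[
u\le\eta(u)+\theta q(\eta(u))<w_p+\theta p .
\]
Among intervals of a given length on the half-line, the one starting at zero has the largest Gaussian mass. Hence
\[
\Pr\big(|S(\omega\xi)|>\theta p\big)\le\Pr\big(\theta p<\omega|\xi|<\theta p+w_p\big)\le\Pr(|\xi|<w_p)=\Pr\big(q(|\xi|)>p\big).
\]
It follows that $\E[S(\omega\xi)^2]\le\theta^2g$. Together with $\E[S(s\xi)^2]\le\theta^2$, this proves Eq.~\eqref{eq:C1}.

For $\vartheta\le\theta$, Eq.~\eqref{eq:S} gives $S(u)\ge\vartheta q(u)$ for all $u\ge\vartheta$. For any $k>0$ we have $\E[|\xi|;\,k|\xi|<\vartheta]\le(\vartheta/k)^2$. We also have $m_q(k)\ge c\min\{\ell/k,1\}^2$, because $q\ge1/2$ on $[0,\ell/2]$. Consequently
\[
\E[\xi S(k\xi)]\ge\vartheta\,m_q(k)\left(1-\frac{C\vartheta^2}{\min\{\ell,k\}^2}\right)_+ .
\]
Taking $k=\omega$ and $k=s$ in Eq.~\eqref{eq:split} gives Eq.~\eqref{eq:C2}. Keeping only its first term, with $\vartheta=\theta$, $\rho\ge1/2$ and $\omega^2\le5$, gives Eq.~\eqref{eq:C3}.

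\section{The scaling function}\label{app:D}

Let $K(b)=\min_{v\ge0}(m(v)+4b^2v)$. This is a finite concave function of $b^2$, so $F$ is continuous on $(0,\infty)$. We have $K\le m(0)$, and $m(v)\le1/(2v)$ gives $K\le2\sqrt2\,b$. Thus $F$ tends to zero at both ends.

An integration by parts, followed by the substitution $p=\sqrt{\xi^2+v^{-2}}$, gives
\begin{equation}\label{eq:mclosed}
m(v)=\sqrt{\frac2\pi}\left[1+\frac{v}{\varphi(1/v)}\int_{1/v}^\infty\varphi(p)\,dp\right]-v .
\end{equation}
Because $Q_{\rm HS}$ is strictly convex, $m'$ increases strictly from $-1$ to $0$. For $b\ge1/2$ the minimizer is $v=0$, and $F(b)=3/(4\sqrt\pi\,b)$ is decreasing.

For $b<1/2$ the minimizer $v(b)$ solves $-m'(v)=4b^2$. It decreases from $\infty$ to $0$ as $b$ increases, and $K'(b)=8b\,v(b)$. Therefore $F'(b)$ has the sign of $16b^2v-K=-3vm'(v)-m(v)$, which is the sign of
\[
E(v)-\frac13,\qquad E(v)=-\frac{vm'(v)}{m(v)} .
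\]

It remains to show that $E$ crosses $1/3$ exactly once. Write
\[
m(e^r)=2\int_{\mathbb R}e^{2p}\varphi(e^p)\,Q_{\rm HS}(e^{r+p})\,dp .
\]
The integrand is jointly log-concave in $(r,p)$, since $x\mapsto\operatorname{arsinh}(e^x)$ is convex. By Pr\'ekopa's theorem, a marginal of a log-concave function is log-concave~\cite{prekopa}. Hence $\ln m(e^r)$ is concave, and $E$ is nondecreasing. We have $E(0+)=0$, and $vm(v)\to1/2$ forces $E(\infty)=1$. By Eq.~\eqref{eq:mclosed}, $E$ is real-analytic, so it is strictly increasing.

Thus $E(v_*)=1/3$ has a unique solution, and $F$ has the unique maximizer
\begin{equation}
b_*=\frac12\sqrt{-m'(v_*)}<\frac12,\qquad\text{with}\qquad C_*=F(b_*)=\frac{2\sqrt\pi}{3}\,\frac{m(v_*)^2}{b_*}.
\end{equation}
Evaluating Eq.~\eqref{eq:mclosed} gives $v_*\simeq0.329$, $m(v_*)\simeq0.548$, $b_*\simeq0.372$ and $C_*\simeq0.952$. These decimal values are not used in any proof.

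\end{document}
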